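# Splitting versus sharing in DeepONets with multiple outputs: a dimension-free comparison (with a fifth architecture)

Claude

*Autonomous unpublished manuscript*

## Abstract

A DeepONet with $n$ output functions can give each output its own branch and trunk functions, or it can share the trunk net or the branch net. Lu et al. [1] proposed four designs of this kind and left their comparison open. The accuracy of the split designs depends on the orthonormal frame in which the outputs are written, whereas that of the shared designs does not. We ask whether splitting retains an advantage when the frame is not special.

Against sharing one net, it does: matching $p$ terms per output can require $np$ shared functions. Against sharing part of each net, essentially it does not. If splitting achieves error $\varepsilon$ in a fixed positive fraction of the frames, then for $0<\delta\le1$, a network with $(1+\delta)p$ shared trunk functions and $(1+\delta)p$ shared branch functions achieves error $O(\varepsilon/\delta)$. The constant is independent of the operator, the mesh, $p$ and $n$, and the total of $2p$ shared functions cannot be reduced. The comparison rests on a dimension-free stability theorem for Flanders' lemma on linear spaces of low-rank matrices. We also show that the POD modes of just two random combinations of the outputs provide good shared functions.

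## 1. Introduction

The approximation of operators by neural networks goes back to Chen & Chen [2], whose theorem led to DeepONet [3]. For a single output, the effect of the number $p$ of branch–trunk products is well understood. The error is at least the tail of a singular value expansion, however large the hidden layers are [4]; see [5] for a recent study of the branch and trunk contributions.

Most physical systems have several outputs. Lu et al. [1, §3.1.6] list four ways to handle them: independent DeepONets, splitting both nets, sharing the trunk net, and sharing the branch net. They use the second and call for a theoretical comparison. Some of these options have been compared numerically, e.g., in [6], but we know of no general comparison theorem. One difficulty is that splitting can exploit the choice of output coordinates, which for a velocity or a stress is often arbitrary. This suggests the following question. *If splitting works well in a randomly rotated frame, must the outputs have something in common that a network could share?*

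At zero error, this is a classical question about matrices. Flanders [7] showed that a linear space of matrices of rank at most $p$ is covered, after a change of bases, by $p$ rows and $p$ columns. Consequently, noncommutative rank is at most twice commutative rank [8], and the factor two is asymptotically optimal [9]. These results concern exact rank. Solution operators usually have infinite rank, and a direct perturbation of Flanders' proof divides by the smallest retained singular value. The closest approximate result we know is due to Kane [10]. He showed that a polynomial whose gradient is small with non-negligible Gaussian probability is close, in top degree, to a bounded sum of products. There the number of products is not sharp, and a power of the error is lost.

Here we answer the question at every error level, with no assumption of smoothness or of a spectral gap. Our contributions are as follows:

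- We add the two shared designs of [1] together to form a *cross DeepONet*. We prove that it matches splitting in a random frame, using an asymptotically optimal number of shared functions.
- We prove a stable form of Flanders' lemma, which controls all linear combinations of the outputs simultaneously.
- We give a POD construction of the shared functions and bound its error.
- We show that either shared design alone can be larger by a factor of order $n$.

Section 2 sets up the problem and Section 3 describes the networks. Section 4 states the theorems, Section 5 tests their sharpness, and Section 6 is a summary. The proofs are in the Appendix.

## 2. Operator learning with multiple outputs

### 2.1. Problem setup

Let $\mu$ be the distribution of the input function $v$, and let $\nu$ be a measure on the domain of the output variable $\xi$. We consider an operator $\mathcal G=(\mathcal G_1,\dots,\mathcal G_n)$, $n\ge2$, whose components $\mathcal G_i(v)(\xi)$ are real and belong to $L^2(\mu\otimes\nu)$. We write $\|\mathcal G\|^2=\sum_i\|\mathcal G_i\|^2$.

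For $a\in\mathbb R^n$, we call $\mathcal G_a=\sum_i a_i\mathcal G_i$ a *read-out*. The best error of a $p$-term DeepONet for this read-out is
$$e_p(\mathcal G_a)=\inf_{b_j,t_j}\Big\|\mathcal G_a-\sum_{j=1}^p b_j\otimes t_j\Big\| .$$
Throughout, branch functions range over $L^2(\mu)$ and trunk functions over $L^2(\nu)$. Thus we study the error imposed by the output layers, which larger hidden layers cannot remove. Biases are omitted; the mean may be subtracted first, as in POD-DeepONet [1].

### 2.2. Matrix form

Let $A_i:L^2(\mu)\to L^2(\nu)$ be the Hilbert–Schmidt operator with kernel $\mathcal G_i$, and put $A(a)=\sum_i a_iA_i$. For a finite dataset on a fixed mesh, $A_i$ is the weighted snapshot matrix of the $i$th output.

We write $\|\cdot\|$ for the Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $s_1\ge s_2\ge\cdots$ for singular values. By the Schmidt–Eckart–Young theorem,
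$$e_p(\mathcal G_a)^2=e_p(A(a))^2:=\sum_{j>p}s_j(A(a))^2 .$$
All projections are orthogonal, and $P^\perp=I-P$.

## 3. Operator regression networks

### 3.1. Split DeepONet

A *frame* is an orthogonal matrix $O$ with rows $o_1,\dots,o_n$. The first two approaches of [1] give each output $\mathcal G_{o_i}$ its own $p$ products. They differ only in their hidden layers, so both have the best error
$$E_{\rm split}(O,p)=\Big(\sum_{i=1}^n e_p(\mathcal G_{o_i})^2\Big)^{1/2}.$$
We denote its root mean square over a Haar-distributed frame by $\overline E_{\rm split}(p)$. Each row of such a frame is uniform on the sphere. Hence, for a standard Gaussian vector $g\in\mathbb R^n$,
$$\overline E_{\rm split}(p)^2=\mathbb E\,e_p(A(g))^2. \tag{3.1}$$

### 3.2. Cross DeepONet: sharing part of each net

A cross DeepONet has $q_1$ shared trunk functions $t_j$ and $q_2$ shared branch functions $b_j$:
$$\mathcal N_i(v)(\xi)=\sum_{j=1}^{q_1}b_{ij}(v)\,t_j(\xi)+\sum_{j=1}^{q_2}b_j(v)\,t_{ij}(\xi),\qquad i=1,\dots,n .$$
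The third approach of [1] is the case $q_2=0$, and the fourth is the case $q_1=0$. As a tensor format, this is a slice decomposition with two types of slices; such decompositions have been used to analyze neural recordings [11].

Let $E_{\rm cross}(q_1,q_2)$ be the infimum of $\|\mathcal G-\mathcal N\|$ over these networks. Let $U_{\rm cross}(q_1,q_2)$ be the infimum of the worst read-out error $\max_{|a|=1}\|\mathcal G_a-\mathcal N_a\|$. Neither depends on the frame.

Let $P$ and $Q$ project onto the spans of the shared trunk and branch functions. Every cross network vanishes between $P^\perp$ and $Q^\perp$, and the network $PA_i+P^\perp A_iQ$ leaves exactly the residual $P^\perp A_iQ^\perp$. Therefore
$$E_{\rm cross}^2=\inf_{P,Q}\sum_i\|P^\perp A_iQ^\perp\|^2,\qquad U_{\rm cross}=\inf_{P,Q}\max_{|a|=1}\|P^\perp A(a)Q^\perp\|, \tag{3.2}$$
where $\operatorname{rank}P\le q_1$ and $\operatorname{rank}Q\le q_2$.

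### 3.3. Comparison between the designs

Each read-out of a cross network has $q_1+q_2$ terms. Also, one may share all $np$ trunk functions, or all $np$ branch functions, of a split network. So in every frame,
$$E_{\rm split}(O,q_1+q_2)\le E_{\rm cross}(q_1,q_2),\qquad E_{\rm cross}(np,0),\ E_{\rm cross}(0,np)\le E_{\rm split}(O,p). \tag{3.3}$$
The issue is whether the factor $n$ can be removed. Table 1 summarizes the answer.

| Design | Branch outputs | Trunk outputs | Size needed in the worst case |
|---|---|---|---|
| Split (approaches 1, 2) | $np$ | $np$ | reference |
| Shared trunk (approach 3) | $nq$ | $q$ | $q=np$ |
| Shared branch (approach 4) | $q$ | $nq$ | $q=np$ |
| Cross, $q_1=q_2=q$ | $(n+1)q$ | $(n+1)q$ | $p\le q\le(1+\delta)p$ |

**Table 1. Size needed to match a split DeepONet in a random frame**, up to a factor in the error that depends only on $\delta$.

## 4. Theoretical comparison

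### 4.1. Exact representation

We first recall the known result at zero error.

**Theorem 4.1 (Flanders [7, Lemma 1]).** *Let $X$ have maximal rank in a linear space of real matrices, and let $P$ and $Q$ project onto its column and row spaces. Then $P^\perp YQ^\perp=0$ for every $Y$ in the space.*

Thus, if all read-outs have exact $p$-term representations, then $E_{\rm cross}(p,p)=0$.

### 4.2. Error estimates

Let $p\ge1$ and $k\ge0$ be integers, and put
$$\Lambda=1+\frac p{k+1}.$$

**Theorem 4.2 (Sharing matches splitting).** *Suppose that the frames $O$ with $E_{\rm split}(O,p)\le\varepsilon$ have Haar measure at least $\theta>0$. Then*
$$E_{\rm cross}(p+k,\,p+k)\le C\,\theta^{-5/2}\Lambda\,\varepsilon,$$
*where $C$ is an absolute constant.*

*Proof.* See Section S3. ∎

For $k=\lfloor\delta p\rfloor$ we have $\Lambda\le1+1/\delta$. The cross network then has at most $(1+\delta)(1+1/n)$ times as many output neurons as the split network. By (3.3), the same error is also achieved by splitting with $2(p+k)$ terms in *every* frame.

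A bound on the total error says little about the worst read-out when $n$ is large. The next theorem controls all read-outs at once.

**Theorem 4.3 (Stable Flanders lemma).** *If $e_p(\mathcal G_a)\le\varepsilon$ for every unit vector $a\in\mathbb R^n$, then*
$$U_{\rm cross}(p+k,\,p+k)\le216\,\Lambda\,\varepsilon .$$
*For complex operators and networks, with $a$ ranging over the unit sphere of $\mathbb C^n$ in both the hypothesis and the conclusion, the bound is $2\sqrt\Lambda\,\varepsilon$.*

*Proof.* See Section S4. ∎

In matrix terms, suppose that each $A(a)$, $|a|=1$, is within $\varepsilon$ of a matrix of rank $p$. Then a single pair of projections of rank at most $(1+\delta)p$ makes all the blocks $P^\perp A(a)Q^\perp$ of size $O(\varepsilon/\delta)$, for $0<\delta\le1$.

The proofs replace the rank in Theorem 4.1 by the regularized volume $\log\det(I+X^*X)$. Selecting by volume is familiar from cross approximation of a single matrix [12]. Our main step is to show that the growth of this volume in complex directions controls the block $P^\perp YQ^\perp$, while its growth under dilation is controlled by the approximate rank.

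### 4.3. POD modes of two random read-outs

For a finite dataset, the shared functions can be precomputed as in POD-DeepONet:

1. Draw independent standard Gaussian vectors $g,g'$, and form $X=A(g)$ and $Y=A(g')$.
2. Take the first $2p+k$ left singular vectors of $[X\ \ Y]$ as shared trunk functions.
3. Take the first $2p+k$ left singular vectors of $[X^\top\ \ Y^\top]$ as shared branch functions.

If fewer vectors are available, take all of them. Let $\mathcal E=(\sum_i\|P^\perp A_iQ^\perp\|^2)^{1/2}$ be the resulting error over all $n$ outputs.

**Theorem 4.4.** *The construction satisfies*
$$\mathbb E\,\mathcal E^{2/3}\le\Big(1+2\sqrt{\tfrac p{k+1}}\Big)\,\overline E_{\rm split}(p)^{2/3}.$$
*Consequently, for every operator $\mathcal G$,*
$$E_{\rm cross}(2p+k,\,2p+k)\le\Big(1+2\sqrt{\tfrac p{k+1}}\Big)^{3/2}\,\overline E_{\rm split}(p).$$

*Proof.* See Section S5. ∎

The last factor is below $3.8$ for $k=2p$ and tends to one as $k/p\to\infty$. The parameter $k$ plays the role of oversampling in randomized SVD [13]. Here, however, the two samples need not capture either the row space or the column space of any other read-out.

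## 5. Analytical examples

We test the estimates on three operators. In each case, the $\phi$'s are orthonormal in $L^2(\mu)$ and the $\psi$'s are orthonormal in $L^2(\nu)$.

### 5.1. An operator that needs both kinds of sharing

**Problem setup.** For $K\ge0$, let
$$\mathcal G_i=\sum_{j=1}^p\big(\phi_{ij}\otimes\psi_{0j}+\phi_{0j}\otimes\psi_{ij}+K\delta_{i1}\,\phi_{0j}\otimes\psi_{0j}\big),\qquad i=1,\dots,n.$$

**Results.** For $|a|=1$, the read-out consists of $p$ orthogonal copies of $\begin{pmatrix}Ka_1&1\\1&0\end{pmatrix}$. The two singular values of this matrix have product one, and the larger is at least $\max(1,K|a_1|)$. Thus $e_p(\mathcal G_a)^2\le p\min(1,(Ka_1)^{-2})$. By dominated convergence, $\overline E_{\rm split}(p)\to0$ as $K\to\infty$.

Clearly $E_{\rm cross}(p,p)=0$. On the other hand, $\mathcal G_2$ has $2p$ singular values equal to one. Moreover, the $np$ rows of $[A_1\ \cdots\ A_n]$ indexed by $\psi_{ij}$, $i\ge1$, are orthonormal, and the example is symmetric in branch and trunk. Hence, for every $K$,
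$$E_{\rm cross}(q_1,q_2)^2\ge2p-q_1-q_2,\qquad E_{\rm cross}(q,0)^2,\ E_{\rm cross}(0,q)^2\ge np-q .$$
So Theorem 4.2 fails, with any constant, for fewer than $2p$ shared functions in total. Approaches 3 and 4 each need the full $np$ functions of (3.3).

### 5.2. Unrelated outputs

**Problem setup.** Let $\mathcal G_i=\sum_{j=1}^p\phi_{ij}\otimes\psi_{ij}$.

**Results.** Here $E_{\rm split}(I,p)=0$. For each $a\in\{-1,1\}^n$, the read-out has $np$ singular values equal to one. Averaging $\|\mathcal G_a-\mathcal N_a\|^2$ over these $a$ gives $E_{\rm cross}(q_1,q_2)^2\ge np-q_1-q_2$. Splitting therefore has a real advantage in a special frame, and the bound in Theorem 4.2 must depend on $\theta$.

### 5.3. All products of two orthonormal systems

**Problem setup.** Let $N=p+k+1$, and take the $n=N^2$ outputs $\phi_j\otimes\psi_i$, $1\le i,j\le N$.

**Results.** The unit read-outs are all the $N\times N$ matrices of norm one, so $e_p(\mathcal G_a)^2\le(k+1)/N=1/\Lambda$. Given $P,Q$ of rank at most $N-1$, choose unit vectors $\psi\in\operatorname{span}\{\psi_i\}$ and $\phi\in\operatorname{span}\{\phi_j\}$ with $P\psi=0$ and $Q\phi=0$. The read-out $\phi\otimes\psi$ then has residual one. Hence the factor in Theorem 4.3 must be at least $\sqrt\Lambda$. In the complex case, the theorem is optimal within a factor of two for all $p$ and $k$.

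## 6. Summary

We have compared the four multi-output DeepONets of [1] with a fifth that shares part of each net. Sharing only one net can cost a factor of order $n$ in size. Sharing part of each matches splitting with nearly the same number of output neurons, unless splitting exploits a special frame.

The results concern the best $L^2$ error allowed by the output layers, and do not address hidden-layer size or training. The constants in Theorem 4.2 and in the real case of Theorem 4.3 are large and have not been optimized. For real outputs, we have located the optimal factor in Theorem 4.3 only between $\sqrt\Lambda$ and $216\Lambda$; its order remains open.

## References

[1] L. Lu, X. Meng, S. Cai, Z. Mao, S. Goswami, Z. Zhang, G. E. Karniadakis, A comprehensive and fair comparison of two neural operators (with practical extensions) based on FAIR data, arXiv:2111.05512.

[2] T. Chen, H. Chen, Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems, IEEE Trans. Neural Netw. 6 (1995).

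[3] L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis, Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators, Nat. Mach. Intell. 3 (2021).

[4] S. Lanthaler, S. Mishra, G. E. Karniadakis, Error estimates for DeepOnets: A deep learning framework in infinite dimensions, arXiv:2102.09618.

[5] A. Heinlein, J. Taraz, The error of deep operator networks is the sum of its parts: Branch-trunk and mode error decompositions, arXiv:2602.21910.

[6] B. Ahmed et al., Physics-informed DeepONet with stiffness-based loss functions for structural response prediction, arXiv:2409.00994.

[7] H. Flanders, On spaces of linear transformations with bounded rank, J. London Math. Soc. 37 (1962).

[8] M. Fortin, C. Reutenauer, Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank, Sém. Lothar. Combin. 52 (2004).

[9] H. Derksen, V. Makam, On non-commutative rank and tensor rank, arXiv:1606.06701.

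[10] D. M. Kane, A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions, Ann. Probab. 45 (2017).

[11] A. Pellegrino, H. Stein, N. A. Cayco-Gajic, Dimensionality reduction beyond neural subspaces with slice tensor component analysis, Nat. Neurosci. 27 (2024).

[12] S. A. Goreinov, E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, Contemp. Math. 280 (2001).

[13] N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011).

[14] L. K. Hua, Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains, Amer. Math. Soc., 1963.

---

# Appendix

It suffices to treat finite matrices. Given $\eta>0$, choose finite-rank projections with $\sum_i\|A_i-\Pi A_i\Pi'\|^2\le\eta^2$. This compression does not increase any $e_p(A(a))$. A cross network for the compressed family approximates the original family with an additional error of at most $\eta$, in either sense of (3.2). We then let $\eta\to0$. Similarly, we may assume $\varepsilon>0$.

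## S1. Estimates for the regularized volume

For a complex matrix $Z$, define the regularized volume and the approximate rank by
$$F(Z)=\log\det(I+Z^*Z),\qquad r(Z)=\sum_j\min\big(s_j(Z)^2,1\big)=\min_{\ell\ge0}\big(\ell+e_\ell(Z)^2\big).$$
For $x\ge0$ and $\rho\ge1$, we have $\log\frac{1+\rho^2x}{1+x}\le(\rho^2-1)\min(x,1)$ and $\min(x/4,1)\le\log(1+x)$. Hence
$$F(\rho Z)\le F(Z)+(\rho^2-1)\,r(Z),\qquad r(Z/2)\le F(Z). \tag{S1}$$

Let $X,Y$ be real, and let $M$ be any of $X+iY$, $[X\ \ Y]$ and $[X^\top\ \ Y^\top]$. Replacing $X$ and $Y$ by their best real low-rank approximations gives
$$e_{\ell+\ell'}(M)^2\le e_\ell(X)^2+e_{\ell'}(Y)^2,\qquad r(M)\le r(X)+r(Y). \tag{S2}$$

For $H$ of the same shape as $Z$, put
$$C_Z(H)=(I+ZZ^*)^{-1/2}\,H\,(I+Z^*Z)^{-1/2}.$$
Suppose that $\|P^\perp Z\|_{\rm op}^2\le\sigma$ and $\|ZQ^\perp\|_{\rm op}^2\le\sigma$. Then $P^\perp(I+ZZ^*)^{1/2}$ and $(I+Z^*Z)^{1/2}Q^\perp$ have operator norm at most $\sqrt{1+\sigma}$. Thus
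$$s_j(P^\perp HQ^\perp)\le(1+\sigma)\,s_j(C_Z(H))\quad\text{for all }H\text{ and }j. \tag{S3}$$
In particular, suppose that $Z=X+iY$, that $P,Q$ are real, and that $P^\perp[X\ \ Y]$ and $Q^\perp[X^\top\ \ Y^\top]$ have squared operator norm at most $\tau$. Then (S3) holds with $\sigma=2\tau$.

**Lemma S1.** *For complex matrices $Z,H$, the function $\zeta\mapsto F(Z+\zeta H)$ is subharmonic on $\mathbb C$. Moreover, for every $\beta>0$,*
$$F\big(\beta C_Z(H)\big)\le\frac1{2\pi}\int_0^{2\pi}F(Z+\beta e^{i\varphi}H)\,d\varphi-F(Z).$$

*Proof.* Let $W(\zeta)$ be a matrix polynomial of full column rank. By the Cauchy–Binet formula, $\det W^*W$ is a sum of squared moduli of polynomials, so $\log\det W^*W$ is subharmonic. Stacking $I$ on $Z+\zeta H$ gives the first claim.

Put $S=(I+ZZ^*)^{-1/2}$, $T=(I+Z^*Z)^{-1/2}$, $B=TZ^*HT$ and $C=C_Z(H)$. Then
$$\begin{pmatrix}T&TZ^*\\-SZ&S\end{pmatrix}\begin{pmatrix}I\\Z+\zeta H\end{pmatrix}T=\begin{pmatrix}I+\zeta B\\\zeta C\end{pmatrix}.$$
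The first factor is square and has orthonormal rows, so it is unitary. Therefore
$$F(Z+\zeta H)-F(Z)=\log\det\big((I+\zeta B)^*(I+\zeta B)+|\zeta|^2C^*C\big).$$
On the circle $|\zeta|=\beta$, the right-hand side equals
$$u(\zeta)=\log\det\big((I+\zeta B)^*(I+\zeta B)+\beta^2C^*C\big).$$
Again by Cauchy–Binet, $u$ is the logarithm of a sum of squared moduli of polynomials, and hence is subharmonic. Its mean on the circle is at least $u(0)=F(\beta C)$. ∎

The next lemma bounds a complex perturbation by a real dilation. The argument for part (b) is the classical maximum principle for the Lie ball [14].

**Lemma S2.** *Let $\zeta\in\mathbb C$ and $\rho=1+|\zeta|$.*

*(a) For independent standard Gaussian vectors $g,g'\in\mathbb R^n$,*
$$\mathbb E\,F\big(A(g)+\zeta A(g')\big)\le\mathbb E\,F(\rho A(g)).$$

*(b) For unit vectors $a,c\in\mathbb R^n$,*
$$F\big(A(a)+\zeta A(c)\big)\le\max_{x\in\mathbb R^n,\,|x|=1}F(\rho A(x)).$$

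*Proof.* For real matrices $X,Y$, define
$$W(w,w')=\tfrac12\big(w(X-iY)+w'(X+iY)\big).$$
The function $F(W)$ is continuous and is subharmonic in each variable. Applying the maximum principle twice, its maximum over $|w|,|w'|\le\rho$ is attained on the torus $|w|=|w'|=\rho$. The same holds for $\mathbb E F(W)$ when $X,Y$ are Gaussian. On this torus,
$$W\big(\rho e^{i(\alpha-\varphi)},\rho e^{i(\alpha+\varphi)}\big)=\rho e^{i\alpha}(X\cos\varphi-Y\sin\varphi), \tag{S4}$$
and the factor $e^{i\alpha}$ does not affect $F$.

(a) Take $X=A(g)$ and $Y=A(g')$. By (S4), $\mathbb EF(W)=\mathbb EF(\rho X)$ on the whole torus. The claim follows because $W(1+i\zeta,1-i\zeta)=X+\zeta Y$.

(b) Let $z=a+\zeta c$. The real $n\times2$ matrix $[\operatorname{Re}z\ \ \operatorname{Im}z]$ is a sum of two matrices of rank at most one, with norms $1$ and $|\zeta|$. Its singular values therefore satisfy $\sigma_1+\sigma_2\le\rho$.

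Its singular value decomposition gives $z=e^{i\alpha}(\sigma_1x+i\sigma_2y)$ for some $\alpha$ and some orthonormal $x,y\in\mathbb R^n$. Take $X=A(x)$ and $Y=A(y)$. Then $A(z)=e^{i\alpha}W(\sigma_1-\sigma_2,\sigma_1+\sigma_2)$, and the claim follows from (S4). ∎

## S2. Construction of the projections

We treat two cases together. For a function $f$ on $\mathbb R^n$, the symbol $\langle f\rangle$ means $\mathbb Ef(g)$ in the *Gaussian case* and $\max_{|a|=1}f(a)$ in the *uniform case*. By (3.2), the quantity to be bounded in either case is $\langle\|P^\perp A(\cdot)Q^\perp\|^2\rangle$.

**Lemma S3.** *Suppose that $\langle r(A(\cdot))\rangle\le m$.*

*(a) In the Gaussian case, $Z=A(g)+iA(g')$ satisfies $\mathbb E\sum_i\|C_Z(A_i)\|^2\le m$.*

*(b) In the uniform case, there is $z_0\in\mathbb C^n$ with $|z_0|\le1$ such that $Z=A(z_0)$ satisfies $\|C_Z(A(c))\|^2\le2m$ for all unit vectors $c\in\mathbb C^n$.*

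*(c) In both cases, there are real projections $P,Q$ of rank at most $3m$ with $\langle\|P^\perp A(\cdot)Q^\perp\|^2\rangle\le27m$.*

*Proof.* We use the fact that $\beta^{-2}F(\beta C)$ increases to $\|C\|^2$ as $\beta\downarrow0$.

(a) Let $Z'$ be an independent copy of $Z$. For every complex $\zeta$, the matrix $Z+\zeta Z'$ has the law of $\sqrt{1+|\zeta|^2}\,Z$. By Lemma S1, (S1) and (S2),
$$\mathbb EF\big(\beta C_Z(Z')\big)\le\mathbb EF\big(\sqrt{1+\beta^2}\,Z\big)-\mathbb EF(Z)\le2m\beta^2 .$$
Monotone convergence gives $\mathbb E\|C_Z(Z')\|^2\le2m$. The left-hand side equals $2\,\mathbb E\sum_i\|C_Z(A_i)\|^2$.

(b) By (S2), $r(A(z))\le2m$ on the unit ball of $\mathbb C^n$. Let
$$\Psi(z)=F(A(z))-2m|z|^2 .$$
By (S1), $\Psi(\rho z)\le\Psi(z)$ for $|z|=1$ and $\rho\ge1$. So $\Psi$ attains its global maximum at some $z_0$ with $|z_0|\le1$.

The mean of $|z_0+\zeta c|^2$ on the circle $|\zeta|=\beta$ is $|z_0|^2+\beta^2$. Averaging $\Psi(z_0+\zeta c)\le\Psi(z_0)$ and using Lemma S1 gives $F(\beta C_Z(A(c)))\le2m\beta^2$. Divide by $\beta^2$ and let $\beta\downarrow0$.

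(c) In both cases there is $Z=X+iY$, with $X,Y$ real, such that
$$r(X)+r(Y)\le3m,\qquad\big\langle\|C_Z(A(\cdot))\|^2\big\rangle\le3m .$$
In the uniform case this follows from (b). In the Gaussian case, the sum of the two quantities has expectation at most $3m$ by (a).

Let $P$ and $Q$ be the spectral projections of $XX^\top+YY^\top$ and $X^\top X+Y^\top Y$ for eigenvalues greater than one. Their ranks are at most $3m$ by (S2). Apply (S3) with $\sigma=2$. ∎

Part (c) loses a constant factor in the rank. To obtain the sharp count, we apply it only to a residual of small approximate rank. From now on, put $h=(k+1)/2$.

**Lemma S4.** *Let $L\ge h$ and $\beta=h/(9L)$. Suppose that a real matrix $X$ satisfies*
$$e_p(X)^2\le h,\qquad\big\langle F\big(\beta C_X(A(\cdot))\big)\big\rangle\le3\beta L .$$
*Then there are real projections $P,Q$ of rank at most $p+k$ with*
$$\big\langle\|P^\perp A(\cdot)Q^\perp\|^2\big\rangle^{1/2}\le108\,L/\sqrt h .$$

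*Proof.* Let $P_0,Q_0$ project onto the left and right singular vectors of $X$ with singular values greater than one. Since $e_p(X)^2\le h$, their rank is strictly less than $p+h$.

Put $R(a)=P_0^\perp A(a)Q_0^\perp$. By (S3) with $\sigma=1$, followed by (S1),
$$\big\langle r(\beta R(\cdot)/4)\big\rangle\le\big\langle F\big(\beta C_X(A(\cdot))\big)\big\rangle\le h/3 .$$
Apply Lemma S3(c) to the linear family $\beta R/4$. It gives $P_1,Q_1$ of rank at most $h$ with
$$\big\langle\|P_1^\perp R(\cdot)Q_1^\perp\|^2\big\rangle^{1/2}\le\frac4\beta\sqrt{9h}=\frac{108L}{\sqrt h}.$$

Let $P$ project onto the sum of the ranges of $P_0$ and $P_1$, and define $Q$ in the same way. Their ranks are strictly less than $p+2h=p+k+1$. Finally, $P^\perp A(a)Q^\perp=P^\perp P_1^\perp R(a)Q_1^\perp Q^\perp$, which gives the bound. ∎

## S3. Proof of Theorem 4.2

*Step 1: from frames to Gaussian read-outs.* Put $\vartheta=\theta/4$, and consider the closed set
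$$\Omega=\{x\in\mathbb R^n:\ e_p(A(x))\le2\varepsilon\}.$$
In a frame with $E_{\rm split}(O,p)\le\varepsilon$, at least half of the rows satisfy $e_p(A(o_i))^2\le2\varepsilon^2/n$. A uniform unit vector therefore satisfies this inequality with probability at least $\theta/2$. The length of $g$ is independent of its direction, and $\mathbb P(|g|^2\le2n)\ge1/2$. Hence $\mathbb P(g\in\Omega)\ge\vartheta$.

*Step 2: a bound on the mean approximate rank.* Fix a unit vector $c$. By Fubini's theorem, some line parallel to $c$ meets $\Omega$ in a set of one-dimensional Gaussian measure at least $\vartheta$. This set has length at least $\sqrt{2\pi}\,\vartheta$, so it contains two points at distance at least $2\vartheta$. Subtracting the corresponding matrices gives $e_{2p}(A(c))\le2\varepsilon/\vartheta$.

With $f(x)=\operatorname{dist}(x,\Omega)$, it follows that
$$e_{3p}(A(x))\le2\varepsilon\big(1+f(x)/\vartheta\big)\qquad\text{for all }x.$$
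The function $f$ is 1-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}f(g)\le1$. Since $f$ vanishes on $\Omega$, the Cauchy–Schwarz inequality gives $(\mathbb Ef)^2\le(1-\vartheta)\mathbb Ef^2$. Thus $\mathbb Ef^2\le1/\vartheta$, and
$$\big(\mathbb E\,e_{3p}(A(g))^2\big)^{1/2}\le4\varepsilon\vartheta^{-3/2}.$$
Rescale $A$ and $\varepsilon$ together so that $4\varepsilon\vartheta^{-3/2}=\sqrt h$. Then $\mathbb E\,r(A(g))\le3p+h$, and $e_p(A(x))^2\le h$ on $\Omega$.

*Step 3: choice of the matrix $X$.* Let $L=(3p+h)/\vartheta$ and $\beta=h/(9L)\le1$. Lemma S1, Lemma S2(a) and (S1) give
$$\mathbb E_g\mathbb E_{g'}F\big(\beta C_{A(g)}(A(g'))\big)\le\mathbb EF\big((1+\beta)A(g)\big)-\mathbb EF(A(g))\le3\beta(3p+h).$$
The integrand is nonnegative and $\mathbb P(g\in\Omega)\ge\vartheta$. Hence there is $x\in\Omega$ for which the inner expectation is at most $3\beta L$.

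Lemma S4, applied to $X=A(x)$ in the Gaussian case, now gives
$$E_{\rm cross}(p+k,p+k)\le\frac{108(3p+h)}{\vartheta\sqrt h}=432\Big(1+\frac{6p}{k+1}\Big)\vartheta^{-5/2}\varepsilon .$$
This proves the theorem with $C=10^5$. ∎

## S4. Proof of Theorem 4.3

*Real case.* Rescale so that $\varepsilon^2=h$. Then $r(A(a))\le L:=p+h$ for all unit $a$. Let $\beta=h/(9L)$, and let $X=A(a_0)$ maximize $F(A(a))$ on the real unit sphere.

For every real unit vector $c$, Lemma S1, Lemma S2(b) and (S1) give
$$F\big(\beta C_X(A(c))\big)\le\max_{|a|=1}F\big((1+\beta)A(a)\big)-F(X)\le3\beta L .$$
By Lemma S4 in the uniform case,
$$U_{\rm cross}(p+k,p+k)\le108\,(1+p/h)\,\varepsilon\le216\,\Lambda\,\varepsilon .$$

*Complex case.* Rescale so that $\varepsilon^2=k+1$. Then $r(A(z))\le p+k+1$ on the complex unit ball. Repeat the proof of Lemma S3(b) with $p+k+1$ in place of $2m$. It gives $Z=A(z_0)$, $|z_0|\le1$, with $\|C_Z(A(c))\|^2\le p+k+1$ for all complex unit vectors $c$.

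Since $e_p(Z)^2\le k+1$, at most $p+k$ singular values of $Z$ exceed one. Let $P,Q$ project onto the corresponding left and right singular vectors. By (S3) with $\sigma=1$,
$$\|P^\perp A(c)Q^\perp\|\le2\sqrt{p+k+1}=2\sqrt\Lambda\,\varepsilon .\qquad∎$$

## S5. Proof of Theorem 4.4

Fix $\varepsilon>\overline E_{\rm split}(p)$. The POD projections do not change when $A$ is rescaled, so we may assume that $\varepsilon^2=\frac12\sqrt{p(k+1)}$. Put
$$Z=X+iY,\qquad\tau=\frac{e_p(X)^2+e_p(Y)^2}{k+1},\qquad\Gamma=\sum_i\|C_Z(A_i)\|^2 .$$
For $M=[X\ \ Y]$ or $M=[X^\top\ \ Y^\top]$, (S2) gives
$$(k+1)\,s_{2p+k+1}(M)^2\le e_{2p}(M)^2\le(k+1)\tau .$$
Thus (S3) applies with $\sigma=2\tau$, and $\mathcal E\le(1+2\tau)\,\Gamma^{1/2}$.

By (3.1), we have $\mathbb E\tau\le2\varepsilon^2/(k+1)$ and $\mathbb E\,r(X)\le p+\varepsilon^2$. Lemma S3(a) then gives $\mathbb E\Gamma\le p+\varepsilon^2$. By Hölder's inequality and the choice of $\varepsilon$,
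$$\mathbb E\,\mathcal E^{2/3}\le\Big(1+\frac{4\varepsilon^2}{k+1}\Big)^{2/3}\Big(1+\frac p{\varepsilon^2}\Big)^{1/3}\varepsilon^{2/3}=\Big(1+2\sqrt{\tfrac p{k+1}}\Big)\varepsilon^{2/3}.$$
Undoing the rescaling and letting $\varepsilon\downarrow\overline E_{\rm split}(p)$ proves the first claim. The second follows because $E_{\rm cross}(2p+k,2p+k)\le\mathcal E$ for every draw. ∎
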